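# Sharp Limits of Harmless Nonparametric Estimation under Data Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a source sample can be if a single procedure must attain the pooled convergence rate when the sources share the target mean function, and do almost no harm when they are arbitrary. Harm is the largest excess risk over target-only kernel ridge regression. For Gaussian errors and a general kernel with effective dimension $D$, we find the exponent of the smallest risk compatible with a given harm, and we construct a procedure that attains it. For cubic-spline eigenvalues, the critical source size $N$ satisfies $\log N\approx0.124D$. Requiring harm as small as $e^{-1.26D}$ does not change this threshold, whereas harm below $e^{-1.51D}$ rules out any gain in rate. For eigenvalues of order $e^{\nu}$ and $n_0$ target observations, the critical size is $n_0^{(3-\log2)/2+o(1)}$. For least squares with zero harm we also obtain the second-order term: the smallest risk at the origin of a minimax estimator of a $p$-variate normal mean is $\exp\{-(1-\log 2)p/2-(1+o(1))\sqrt{3p\log p/8}\}$.

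**MSC:** Primary 62G20; secondary 62G05, 62C20.

**Keywords:** data integration, negative transfer, kernel ridge regression, superefficiency, error exponents.

## 1. Introduction

A small clinical or commercial study is often accompanied by much larger datasets collected elsewhere. The analyst rarely knows whether these sources have the same mean function as the target population. A useful method should exploit them fully when they do, and should not be damaged by them when they do not.

Shang, Sang and Jin (2025) studied kernel ridge regression (KRR) in both scenarios. Under *covariate shift* the mean functions agree, and under *distribution shift* they are arbitrary. They proposed that a balance between the target size $n_0$ and the source size $N$ can replace the similarity conditions of transfer learning. In their two examples, this balance allows $N$ to grow like a power of $n_0$, up to nearly $n_0^2$.

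No such balance can give the pooled rate uniformly over arbitrary sources when $n_0=o(N)$, because a source with mean function zero says nothing about the target. (In the proof of their Theorem 4.2, the first-stage target term has order $(n_0h)^{-1/2}$ rather than $(nh)^{-1/2}$.) Their proposal nevertheless raises a well-posed question:

> For which $(n_0,N)$ can one procedure attain the pooled rate under covariate shift, while remaining as good as target-only KRR under every distribution shift?

Target-only KRR is admissible, so some harm must be allowed, and the answer depends on how much.

Existing guarantees do not settle this question. Aggregation (Leung and Barron, 2006; Bellec, 2018) leaves a remainder of order $1/n_0$, both in the harm and in the attainable risk. James–Stein shrinkage toward a source (Green and Strawderman, 1991; Chen, Owen and Shi, 2015) relies on the inadmissibility of least squares. The minimax theory of transfer and of its adaptation cost (Cai and Pu, 2024; Chakraborty and Maity, 2026) concerns rates. The closest work is on doing well at one point under a risk constraint (Hodges and Lehmann, 1952; Bickel, 1983; Brown and Low, 1996; Brown, Low and Zhao, 1997). The two-point inequality of Brown and Low yields an exponentially small risk floor here, but gives neither its exponent nor its dependence on very small harm.

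Our method has three steps. The first compares a source-only fit with the target data through Mallows' $C_p$ and a second quadratic statistic. The second perturbs the target-only fit, so that it gains a little where the source fit is plausible and loses almost nothing elsewhere. The third spends this gain on a continuous transition to the source fit.

The contributions are as follows. First, we prove matching lower and upper bounds on the exponent of the attainable risk, for general kernels and designs. They cover harm ranging from exponentially small to the full variance of the target-only fit. Second, we convert these bounds into sharp, explicit relationships between $n_0$ and $N$ for both eigenvalue families of Shang et al. Third, for least squares with exactly zero harm we identify the next term of the exponent. To our knowledge these results are new.

Section 2 formulates the problem and the method. Section 3 gives the assumptions and defines the exponents. Section 4 contains the theorems and examples, Section 5 concludes, and Section 6 contains the proofs.

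## 2. Estimation of the mean function with controlled harm

The target data are $Y_i=f(X_i)+e_i$, $i=1,\dots,n_0$, where the $e_i$ are iid $N(0,1)$ and independent of the covariates. The function $f$ belongs to a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with kernel $R$ satisfying $R(x,x)\le1$. There is a fixed number $M$ of source samples, of total size $N$, independent of the target data. Unless stated otherwise we condition on $X_1,\dots,X_{n_0}$, and we use the norm $\|f\|_{\rm ep}^2=n_0^{-1}\sum_if(X_i)^2$.

### 2.1. Covariate shift and distribution shift

Under covariate shift, each source follows the target regression model with its own covariate law. Under distribution shift, the source laws are unrestricted.

Let $p$ be the rank of the Gram matrix $\mathbf R=(R(X_i,X_j))$. As $f$ ranges over $\mathcal H$, the vector $(f(X_i))_i$ ranges over the column space of $\mathbf R$. In an orthonormal eigenbasis of this space, write $\theta$ for that vector and $y$ for the projected responses. Then
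$$y=\theta+\xi,\qquad \xi\sim N(0,I_p),\qquad\theta\in\mathbb R^p .$$
The rest of the response vector is independent noise. Projecting a fit on the column space cannot increase its loss, so we identify an estimator $\hat f$ with a vector $\hat\theta\in\mathbb R^p$. Its risk is
$$\mathcal R(\hat f)=n_0\,\mathbb E\|\hat f-f\|_{\rm ep}^2=\mathbb E\|\hat\theta-\theta\|^2 .$$

The target-only KRR estimator $\hat f_\lambda$ corresponds to $Sy$, where $S={\rm diag}(w_j)$ and $1>w_1\ge\dots\ge w_p>0$ are the nonzero eigenvalues of $\mathbf R(\mathbf R+n_0\lambda I)^{-1}$. Put
$$r_j=1-w_j,\quad q_j=1-r_j^2,\quad Q={\rm diag}(q_j),\quad D=\sum_jw_j,\quad D_2=\sum_jw_j^2 .$$
Define
$${\rm Harm}(\hat f)=\sup_{f\in\mathcal H}\ \sup_{\text{source laws}}\{\mathcal R(\hat f)-\mathcal R(\hat f_\lambda)\}.$$
We seek the smallest risk under covariate shift subject to ${\rm Harm}(\hat f)\le\eta$.

### 2.2. A three-step procedure

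Fix a harm budget $\eta>0$ and a threshold $\tau>0$.

**Step 1.** Compute any source-only estimator $\tilde f\in\mathcal H$, with coordinate vector $u$. Set
$$F_1(y)=\|y-u\|^2-\|(I-S)y\|^2-2D,\qquad F_2(y)=(y-u)^{\sf T}S(y-u),$$
$$\mathcal K=\{F_1\le\eta-1,\ F_2\le\tau\},\qquad \mathsf d(y)={\rm dist}(y,\mathcal K^c).$$
Here $F_1$ is the difference between the $C_p$ criteria (Mallows, 1973) of the two fits.

**Step 2.** Let $\psi$ be the convolution of $\min\{1,(3\mathsf d-1)_+\}$ with a smooth probability density supported in the ball of radius $1/4$. Thus $\psi$ is smooth, is supported in $\mathcal K$, equals one on $\{\mathsf d\ge1\}$, and has $\|\nabla\psi\|\le3$. With $v_j(t)=(1-e^{-2r_jt})/r_j$, define
$$\mathcal P_t\psi(y)=\mathbb E\,\psi\big((e^{-r_jt}y_j+v_j(t)^{1/2}\xi_j)_{j}\big),\qquad G(t)=\mathbb P\Big(\sum_jw_jv_j(t)\xi_j^2\le\tau\Big),$$
$$T=2+\int_0^\infty e^{-\eta t/2}G(t)\,dt,\qquad U=1+\frac1T\int_0^\infty e^{-\eta t/2}\,\mathcal P_t\psi\,dt .$$

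**Step 3.** Let $\omega=\frac\pi2\min\{1,(\mathsf d-1)_+/(3\sqrt T)\}$. The integrated estimator $\hat f^{\rm int}$ is given by
$$\hat\theta=u\,\sin^2\omega(y)+\{Sy+2\nabla\log U(y)\}\cos^2\omega(y).$$

Step 2 builds on Brown's (1971) correspondence between Bayes rules and diffusions, and on Stein's (1981) use of superharmonic functions. The sine–cosine weights come from the IMS localization formula for Schrödinger operators (Cycon et al., 1987).

## 3. Assumptions and two exponents

**Assumption 1** (Regular smoother). For a constant $C_0$, we have $D\le C_0D_2$ and $n_0\lambda\le C_0D$.

**Assumption 2** (Equivalence and diagonalization). The covariates are iid within each sample. Let $V_m(f,g)=\mathbb E f(X^{(m)})g(X^{(m)})$, where $m=0$ denotes the target. The quadratic forms $V_m$ are equivalent up to a constant factor. There is a basis $\{\varphi_\nu\}$ of $\mathcal H$, uniformly bounded in supremum norm, with $V_0(\varphi_\nu,\varphi_\mu)=\delta_{\nu\mu}$ and $\langle\varphi_\nu,\varphi_\mu\rangle_{\mathcal H}=\rho_\nu\delta_{\nu\mu}$, where $\rho_\nu$ is nondecreasing.

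**Remark 1.** Assumption 1 says that the two usual degrees of freedom are comparable and that the target fit is not oversmoothed. Assumption 2 combines Assumptions 1 and 2 of Shang et al. It is needed only for the examples.

Define
$$B_1(\eta)=\sup_{0\le t<1}\frac12\Big\{t(2D+\eta)+\sum_j\log(1-tq_j)\Big\},$$
$$B_2(\eta)=\max_{0\le s<1}\frac1{1-s}\Big\{s\log\eta+\frac12\sum_j\big[\log(1-sw_j)-s\log(1-w_j)\big]\Big\}\quad(\eta<1),$$
and set $B_2(\eta)=\infty$ for $\eta\ge1$.

The first quantity is the Chernoff exponent for $C_p$ to reject a perfect source fit at $f=0$. The second is the error-exponent curve of Hoeffding (1965) and Blahut (1974) for testing pure noise against the Gaussian prior under which KRR is Bayes (Kimeldorf and Wahba, 1970).

Positive constants $c,C$ may change from line to line. In Theorems 4.1 and 4.2, they and the meaning of "$D$ large" depend only on $C_0$.

## 4. Asymptotic analysis

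### 4.1. The frontier between harm and risk

Let $J=\lceil\log^2D\rceil$, $\eta_+=\eta e^{10\sqrt D}$ and $\eta_-=\eta\lambda^J$.

**Theorem 4.1** (Lower bound). *Suppose that Assumption 1 holds, $D$ is large and $0<\eta\le D_2$. Let $\hat f$ be any estimator with ${\rm Harm}(\hat f)\le\eta$. Under covariate shift with $f=0$, whatever the value of $N$,*
$$\mathcal R(\hat f)\ge\max\big\{e^{-B_1(\eta)-D^{3/4}},\ cD\,e^{-B_2(\eta_+)}\big\}.$$

**Theorem 4.2** (Upper bound).

1. *For every design, every $\tilde f$ and all $\eta,\tau>0$, we have ${\rm Harm}(\hat f^{\rm int})\le\eta$.*
2. *Suppose that Assumption 1 holds, $D$ is large, $0<\eta\le D_2$, and $B:=\min\{B_1(\eta),B_2(\eta_-)\}\ge D/C_0$. Let $s$ attain the maximum in $B_2(\eta_-)$, and take*
$$\tau=\min(8D,\tau_2),\qquad \tau_2=\frac1{1-s}\Big\{2\log\eta_-+\sum_j\log\frac{1-sw_j}{1-w_j}\Big\}.$$
*Then, for all $\|f\|_{\mathcal H}\le1$ and all source laws,*
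$$\mathcal R(\hat f^{\rm int})\le C\,\mathcal R(\tilde f)+\exp\{-B+CD/\sqrt{\log D}\}.$$

The two theorems identify the risk floor as $\exp\{-\min(B_1,B_2)+o(D)\}$. Apart from the $o(D)$ term, they differ only by a shift of $\log\eta$ of order $\sqrt D+\log^2D\,\log(1/\lambda)$ inside $B_2$. This shift is negligible in both examples below.

Above the floor, $\hat f^{\rm int}$ is within a constant factor of the source-only estimator, even if the mean functions agree only approximately. The harm bound holds in finite samples.

### 4.2. Zero harm and a second-order expansion

For unpenalized least squares on a $p$-dimensional space we have $S=I$. Zero harm then means minimaxity for every source law. Put
$$B_p^*=\frac{1-\log2}{2}\,p+\sqrt{\tfrac38\,p\log p}.$$

**Theorem 4.3.** *Let $S=I$ and $p\to\infty$.*

1. *If ${\rm Harm}(\hat f)\le0$, then under covariate shift with $f=0$,*
$$\mathcal R(\hat f)\ge\exp\{-B_p^*-o(\sqrt{p\log p})\}.$$
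2. *Fix $\epsilon\in(0,1)$, let $z=y-u$, and define*
$$\hat\theta=u+\Big(1-\frac{p-2}{\|z\|^2}\Big)z\ \mathbf 1\big\{\|z\|^2>2p+(1-\epsilon)\sqrt{6p\log p}\big\}.$$
*For large $p$ this estimator has ${\rm Harm}(\hat f)\le0$. For all $f$ and all source laws it satisfies*
$$\mathcal R(\hat f)\le C\,\mathcal R(\tilde f)+\exp\{-B_p^*+\epsilon\sqrt{p\log p}\}.$$

Taking $u=0$ gives the statement about normal means in the abstract. The positive-part James–Stein rule with the extreme constant $2(p-2)$ of Baranchik (1970) attains the leading term of $B_p^*$, but not the second. Thresholded rules of the form in Part 2 go back to Sclove, Morris and Radhakrishnan (1972). The theorem locates the largest threshold that preserves minimaxity, and shows that no other minimax rule does better to this order.

### 4.3. Examples

Suppose that Assumption 2 holds and $N\ge n_0\to\infty$. Put $h^{-1}=\sum_\nu(1+\lambda\rho_\nu)^{-1}$, and tune the target fit optimally, so that $\lambda\asymp(n_0h)^{-1}$. Let $\varepsilon_N^2$ be the pooled minimax rate.

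Call the sequence $(N,\eta)$ *feasible* if there are estimators with both of the following properties:

- Their harm is at most $\eta$ for almost every target design.
- Under covariate shift, $\sup_{\|f\|_{\mathcal H}\le1}\mathbb E\|\hat f-f\|_{\rm ep}^2=O(\varepsilon_N^2)$, where the expectation now includes the design.

**Example 1** (Polynomial eigenvalues). Let $\rho_\nu/\nu^a$ converge to a positive limit, where $a>1$. Sobolev smoothness $\beta$ in dimension $d$ corresponds to $a=2\beta/d$. Here $h^{-1}\asymp n_0^{1/(a+1)}$ and $\varepsilon_N^2=N^{-a/(a+1)}$. Define
$$b_1=\max_{0\le x<\pi/2}\big\{\sin^2x-a+a(\cos x)^{1/a}\cos(x/a)\big\},$$
$$b_2(A)=A-\frac a2+\frac12\Big(\frac{a-1}{2A}\Big)^{a-1},\qquad b_2(0)=\infty .$$

**Corollary 4.4.** *Suppose that $\eta h\to0$ and $h\log(1/\eta)\to A$.*

1. *If $0\le A<(a-1)/2$, put $\ell=(1+1/a)\min\{b_1,b_2(A)\}$. Then $(N,\eta)$ is feasible if $\limsup h\log N<\ell$, and infeasible if $\liminf h\log N>\ell$.*
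2. *If $A>(a-1)/2$, then $(N,\eta)$ is feasible if and only if $N=O(n_0)$.*

For cubic-spline eigenvalues, $a=4$ and $b_1\approx0.099$. The threshold is $\ell\approx0.124$ for all $A\le1.26$, and falls to zero at $A=1.5$. The feasible range of $N$ is therefore exponential in $n_0^{1/5}$, even when the harm must be exponentially small.

**Example 2** (Exponential eigenvalues). Let $\rho_\nu\asymp e^{\nu^\beta}$ with $\beta>0$. Here $h^{-1}\sim(\log n_0)^{1/\beta}$ and $\varepsilon_N^2=(\log N)^{1/\beta}/N$.

**Corollary 4.5.** *Suppose that $\eta h\to\kappa\in[0,1)$ and $h\log(1/\eta)/\log n_0\to A$.*

1. *If $A<\beta/(2\beta+2)$, put $\ell=\{1+\kappa-\log(2+\kappa)\}/2$. Then $(N,\eta)$ is feasible if $\limsup h\log(N/n_0)<\ell$, and infeasible if $\liminf h\log(N/n_0)>\ell$.*
2. *If $A>\beta/(2\beta+2)$, then $(N,\eta)$ is feasible if and only if $N=O(n_0)$.*

For $\beta=1$ and $\kappa=0$, the critical size is $n_0^{(3-\log2)/2+o(1)}$, about $n_0^{1.153}$. For $\beta>1$ it is $n_0^{1+o(1)}$. In both cases the range proposed by Shang et al., which extends to nearly $n_0^2$, is out of reach of every procedure with negligible harm.

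**Remark 2** (Unpenalized directions). Smoothing splines leave a null space unpenalized. Suppose that $S$ has a fixed number $k$ of eigenvalues equal to one, in addition to those of Example 1. Then the exponent $b_1D$ still cannot be exceeded. It is attained with harm $\exp(-e^{cD})$ if $k=2$, and with zero harm if $k\ge3$. The proof is at the end of Section 6.

## 5. Conclusions

Integrating arbitrary sources does impose a relationship between the sample sizes. It is governed by the effective dimension of the target fit: $\log(N/n_0)$ can grow only like a specific multiple of $D$. Over a wide range of harm budgets, that multiple is set by Mallows' $C_p$.

The sharp constants use Gaussian errors with known variance and the empirical norm on the target design. We have not treated unknown variance, out-of-sample loss or confidence sets. The estimator is explicit, but we have not studied how to compute Step 2 efficiently.

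## 6. Proofs

We use Stein's (1981) identity. If $\gamma$ is locally Lipschitz, and $\gamma$ and its derivative grow at most linearly, then the estimator $y+\gamma(y)$ has risk $\mathbb E\,{\rm SURE}$, where
$${\rm SURE}=p+2\,{\rm div}\,\gamma+\|\gamma\|^2 .$$
In particular, $F_1={\rm SURE}(u)-{\rm SURE}(Sy)$.

For the lower bounds, fix the source laws to be those of covariate shift at $f=0$, and let the target vector $\theta$ vary. Then $\delta(y)=\mathbb E[\hat\theta\mid y]$ does not depend on $\theta$. By Jensen's inequality,
$$\mathbb E\|\delta-\theta\|^2\le\mathbb E\|Sy-\theta\|^2+\eta\quad\text{for all }\theta. \tag{6.1}$$
Again by Jensen's inequality, it suffices to bound $\mathcal R_0=\mathbb E\|\delta(\xi)\|^2$ from below.

### Proof of Theorem 4.1

*First bound.* The function $t\mapsto\sum_jq_j/(1-tq_j)$ equals $2D-D_2$ at $t=0$. At $t=3/4$, each term is at least $2w_j+2w_j^2$, because $(2-w)(2+2w)\ge4$ on $[0,1]$. Hence some $t\in(0,3/4]$ satisfies
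$$\sum_j\frac{q_j}{1-tq_j}=2D+\eta+D^{3/4}.$$
By concavity, the same inequality shows that the supremum in $B_1(\eta)$ is attained in $[0,3/4]$.

Draw $\theta\sim N(0,(I-tQ)^{-1}-I)$. Then $y\sim N(0,(I-tQ)^{-1})$ and $\mathbb E[\theta\mid y]=tQy$. Stein's identity with $u=0$ gives
$$\mathbb E\|\theta\|^2-\mathbb E\|Sy-\theta\|^2=\mathbb E\,y^{\sf T}Qy-2D=\eta+D^{3/4}.$$
Combining this with (6.1),
$$D^{3/4}\le\mathbb E\{2\langle\delta,tQy\rangle-\|\delta\|^2\}. \tag{6.2}$$

Both $y^{\sf T}Qy$ and $\|Qy\|^2$ have mean and variance $O(D)$. The event $E=\{y^{\sf T}Qy\le2D+\eta+2D^{3/4}\}$ therefore has $\mathbb P(E^c)=O(D^{-1/2})$, and $\mathbb E[\|Qy\|^2;E^c]=O(\sqrt D)$. On $E$, the density of $y$ relative to $N(0,I)$ is
$$\exp\Big\{\frac t2y^{\sf T}Qy+\frac12\sum_j\log(1-tq_j)\Big\}\le e^{B_1(\eta)+D^{3/4}}.$$
Bound the integrand in (6.2) by $\|Qy\|^2$ on $E^c$, and by $2\|\delta\|\|Qy\|$ on $E$. The Cauchy–Schwarz inequality gives
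$$D^{3/4}\le C\sqrt D+C\big(D\,\mathcal R_0\,e^{B_1(\eta)+D^{3/4}}\big)^{1/2},$$
which proves the first bound.

*Second bound.* We may assume $\eta_+<1$. Let $P_s=N(0,(I-sS)^{-1})$ for $0\le s\le1$. Under the prior $N(0,S(I-S)^{-1})$, the vector $y$ has law $P_1$ and the posterior mean is $Sy$. Averaging (6.1) over this prior gives
$$\mathbb E_{P_1}\|\delta-Sy\|^2\le\eta .$$

Write $K_i(s)={\rm KL}(P_s\|P_i)$ for $i=0,1$, and $\zeta=y^{\sf T}Sy-\mathbb E_{P_s}y^{\sf T}Sy$. Direct calculation gives
$$\log\frac{dP_s}{dP_0}=K_0(s)+\frac s2\zeta,\qquad \log\frac{dP_s}{dP_1}=K_1(s)-\frac{1-s}2\zeta,$$
$$(1-s)K_0(s)+sK_1(s)=\frac12\sum_j[\log(1-sw_j)-s\log(1-w_j)].$$
If $K_1(0)\le\log(1/\eta_+)$, take $s=0$. Otherwise choose $s\in(0,1)$ with $K_1(s)=\log(1/\eta_+)$, which is possible because $K_1(1)=0$. In both cases $K_1(s)\le\log(1/\eta_+)$ and $K_0(s)\le B_2(\eta_+)$.

Under $P_s$ we have three facts.

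- The variable $\zeta$ is a weighted sum of independent centered $\chi_1^2$ variables, so $\mathbb E\zeta^4\le15(\mathbb E\zeta^2)^2$. By the Cauchy–Schwarz and Hölder inequalities, $P_s(\zeta\le0)\ge(\mathbb E|\zeta|)^2/(4\mathbb E\zeta^2)\ge1/60$.
- The variance of $(1-s)\zeta/2$ is at most $D/2$. Hence $P_s\{(1-s)|\zeta|/2>10\sqrt D\}\le1/200$.
- We have $P_s(\|Sy\|^2<D_2/2)\le P_0(\|Sy\|^2<D_2/2)\le8/D_2$.

So there is an event of $P_s$-probability at least $1/100$ on which
$$\frac{dP_s}{dP_0}\le e^{B_2(\eta_+)},\qquad\frac{dP_s}{dP_1}\le\frac1\eta,\qquad\|Sy\|^2\ge\frac{D_2}2 .$$
Integrating $\|Sy\|^2\le2\|\delta\|^2+2\|\delta-Sy\|^2$ over this event gives $D_2/200\le2\mathcal R_0e^{B_2(\eta_+)}+2$. This proves the second bound. ∎

### Proof of Theorem 4.2, Part 1

Condition on the sources, so that $u$ is fixed. The functions $\psi$ and $\nabla\psi$ vanish outside $\{F_2\le\tau\}$, which is a translate of a centered ellipsoid. By Anderson's (1955) inequality, translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Hence $0\le\mathcal P_t\psi\le G(t)$ and $\|\nabla\mathcal P_t\psi\|\le3G(t)$. It follows that
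$$1\le U\le2,\qquad\|2\nabla\log U\|\le6. \tag{6.3}$$
The higher derivatives of $U$ are bounded in the same way, so Stein's identity applies to $\hat\theta$.

The operators $\mathcal P_t$ form the Ornstein–Uhlenbeck semigroup with generator $\mathcal L=\sum_j(\partial_j^2-r_jy_j\partial_j)$. Integrating by parts in $t$ gives
$$\mathcal LU=\frac\eta2(U-1)-\frac\psi T .$$
For $\theta'=Sy+2\nabla\log U$, differentiation and (6.3) then give
$${\rm SURE}(\theta')-{\rm SURE}(Sy)=\frac{4\mathcal LU}{U}\le\eta-\frac{2\psi}T .$$

Expanding the definition of SURE, we have almost everywhere
$${\rm SURE}(\hat\theta)={\rm SURE}(u)\sin^2\omega+{\rm SURE}(\theta')\cos^2\omega+4\langle\nabla\omega,z\rangle-\|z\|^2,$$
where $z=(u-\theta')\sin\omega\cos\omega$. The last two terms sum to at most $4\|\nabla\omega\|^2$.

On $\{\mathsf d\le1\}$ we have $\omega=0$, so ${\rm SURE}(\hat\theta)-{\rm SURE}(Sy)\le\eta$ almost everywhere. On $\{\mathsf d>1\}$ we have $\psi=1$ and $F_1\le\eta-1\le\eta-2/T$. There,
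$${\rm SURE}(\hat\theta)-{\rm SURE}(Sy)\le\eta-\frac2T+\frac{\pi^2}{9T}\le\eta .$$
Take expectations over $y$, and then over $u$. ∎

The transition in Step 3 has width $3\sqrt T$. The next lemma shows that this is $o(\sqrt D)$, even for exponentially small $\eta$.

**Lemma 6.1.** *Under the conditions of Theorem 4.2, Part 2, we have $T\le CD/\log D$.*

*Proof.* Since $R(x,x)\le1$, we have $D\le1/\lambda$ and $r_j\ge\lambda/(1+\lambda)$. In particular, $\lambda\le1/4$ and $\eta_-<1$ for large $D$. Put $t_*=(\log D)/r_J$ and $\alpha=1-s$. Markov's inequality gives
$$G(t)\le e^{\alpha\tau/2}\prod_j\{1+\alpha w_jv_j(t)\}^{-1/2}. \tag{6.4}$$
Because $\tau\le\tau_2$, the right side at $t=\infty$ is at most $\eta_-$.

Let $t\ge t_*$, and consider the ratios
$$\frac{1+\alpha w_j/r_j}{1+\alpha w_jv_j(t)} .$$
For $j>J$ we have $v_j(t)\ge(1-D^{-2})/r_j$, so the ratio is at most $(1-D^{-2}w_j)^{-1}$. The product of these ratios is at most $2$. For $j\le J$ we have $v_j(t)\ge v_j(1)\ge1/2$, so the ratio is at most $2/r_j\le\lambda^{-2}$. Therefore $G(t)\le2\lambda^{-J}\eta_-=2\eta$, and the times $t\ge t_*$ contribute at most $4$ to $T$.

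If $r_J\ge1/2$, the remaining times contribute at most $t_*\le2\log D$. Otherwise, for $j\le J$ and $t\le t_*$, we have $w_j\ge1/2$ and
$$v_j(t)\ge v_j(t/\log D)\ge\frac{t}{2\log D}.$$
Since $\tau\le8D$,
$$\int_0^{t_*}G(t)\,dt\le\int_0^\infty\mathbb P\Big(\chi_J^2\le\frac{32D\log D}t\Big)dt=\frac{32D\log D}{J-2}\le\frac{CD}{\log D}.\qquad∎$$

### Proof of Theorem 4.2, Part 2

Condition on $u$ and put $\Delta=\|u-\theta\|$. Since $\|f\|_{\mathcal H}\le1$,
$$\|(I-S)\theta\|^2\le\theta^{\sf T}(I-S)\theta\le n_0\lambda\le C_0D. \tag{6.5}$$

Suppose first that $\Delta\le\sqrt D$, and let $x=\Delta+1+3\sqrt T\le2\sqrt D$. We have $\hat\theta=u$ whenever the ball of radius $x$ about $u+\xi$ lies in $\mathcal K$.

By Gaussian concentration, $\mathbb P(\|S\xi\|>\sqrt D+v)\le e^{-v^2/2}$ for $v>0$. So $\|S\xi\|\le3\sqrt D$ outside an event of probability $e^{-2D}$. The gradients of $F_1$ and $F_2$ at $u+\xi$ are $2Q\xi-2(I-S)^2u$ and $2S\xi$, and both then have norm $O(\sqrt D)$. Their Hessians have norm at most $2$. On that ball, each $F_i$ therefore exceeds $F_i(u+\xi)$ by at most $Cx\sqrt D$.

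For $0\le t<1$, a Gaussian integral gives
$$\mathbb Ee^{tF_1(u+\xi)/2}=e^{-tD}\prod_j(1-tq_j)^{-1/2}\exp\Big\{-\frac{t(1-t)r_j^2u_j^2}{2(1-tq_j)}\Big\}\le e^{-tD}\prod_j(1-tq_j)^{-1/2}.$$
Hence, for $v\ge0$,
$$\mathbb P\{F_1(u+\xi)>\eta-v\}\le e^{-B_1(\eta)+v/2}.$$
Next, $F_2(u+\xi)=\xi^{\sf T}S\xi$, and $s\tau_2/2+\frac12\sum_j\log(1-sw_j)=B_2(\eta_-)$. Chernoff bounds with parameters $s/2$ and $1/4$ give
$$\mathbb P(\xi^{\sf T}S\xi>\tau_2-v)\le e^{-B_2(\eta_-)+v/2},\qquad\mathbb P(\xi^{\sf T}S\xi>8D-v)\le e^{-3D/2+v/4}.$$
As $B\le B_1(\eta)\le3D/2$, we conclude that
$$\mathbb P(\hat\theta\ne u)\le3e^{-B+Cx\sqrt D}.$$

By (6.3) and (6.5), $\|\hat\theta-\theta\|\le C\sqrt D+\|S\xi\|$. Using the tail bound for $\|S\xi\|$ and Lemma 6.1, we obtain
$$\mathbb E\|\hat\theta-\theta\|^2\le\Delta^2+\exp\{-B+C\Delta\sqrt D+CD/\sqrt{\log D}\}.$$

Fix a sufficiently small constant $c>0$. There are three cases.

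- If $\Delta\le1$, the last display is the required bound.
- If $1<\Delta\le c\sqrt D$, the exponential term is at most $1\le\Delta^2$, because $B\ge D/C_0$.
- If $\Delta>c\sqrt D$, the proof of Part 1 and (6.5) bound the conditional risk by $CD\le C'\Delta^2$.

Averaging over $u$ completes the proof, since $\mathbb E\Delta^2=\mathcal R(\tilde f)$. ∎

### Proof of Theorem 4.3

For fixed $b>0$, let $\tau_b=2p+b\sqrt{6p\log p}$ and $E_b=\{\|y\|^2>\tau_b\}$. If $\|\theta\|^2=p$, then $\|y\|^2$ is distributed as a sum of $p$ iid copies of $(1+\xi_1)^2$, which has mean $2$ and variance $6$. By Cramér's theorem (Petrov, 1975, Chapter VIII), its standardized tail is asymptotic to the normal tail at deviations $o(p^{1/6})$. Changing $\|\theta\|^2$ by at most $\sqrt p$ along a ray changes $\|y\|$ by $O(1)$. Therefore
$$\mathbb P(E_b)=p^{-b^2/2+o(1)}\quad\text{uniformly over }\big|\|\theta\|^2-p\big|\le\sqrt p. \tag{6.6}$$

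*Part 1.* Take $b>1$, and draw $\theta$ uniformly from the sphere of radius $\Delta$, where $\Delta^2=p+\sqrt p$. By (6.1) with $\eta=0$,
$$\sqrt p\le\mathbb E\{2\langle\delta,\theta\rangle-\|\delta\|^2\}\le\Delta^2\,\mathbb P(E_b)+2\Delta\,\mathbb E[\|\delta\|^2;E_b^c]^{1/2}.$$
The first term on the right is $o(\sqrt p)$ by (6.6). So $\mathbb E[\|\delta\|^2;E_b^c]\ge c$.

Let $L_\Delta(y)$ be the density of this mixture relative to $N(0,I)$. The product $e^{\Delta^2/2}L_\Delta(y)$ is an average of hyperbolic cosines, so it is nondecreasing in $\Delta$. The prior $N(0,I)$ is a mixture of such spheres, and its marginal has density $2^{-p/2}e^{\|y\|^2/4}$ relative to $N(0,I)$. Thus
$$2^{-p/2}e^{\|y\|^2/4}\ge\mathbb P(\Delta^2\le\chi_p^2\le\Delta^2+\sqrt p)\,e^{-\sqrt p/2}L_\Delta(y).$$
The probability on the right is bounded away from zero. It follows that $\mathcal R_0\ge c\,2^{p/2}e^{-\tau_b/4-\sqrt p/2}$. Let $b\downarrow1$.

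*Part 2.* Condition on $u$ and translate so that $u=0$. Put $\Delta=\|\theta\|$, $b=1-\epsilon$ and $E=E_b$. The estimator lies on the segment from $0$ to $y$, so its loss is at most $\max(\Delta^2,\|\xi\|^2)$.

Suppose that $\Delta^2\le3p$. Outside an event of probability $e^{-cp}$, the ratios $\|\xi\|^2/p$ and $\langle\xi,\theta\rangle/p$ are within a small constant of $1$ and $0$. The James–Stein loss is then within $p/10$ of $p\Delta^2/(p+\Delta^2)\le3p/4$. Hence
$$\mathbb E\|\hat\theta-\theta\|^2-p\le(\Delta^2-p)\,\mathbb P(E^c)-\frac p{10}\,\mathbb P(E)+e^{-c'p}.$$
For large $p$, the right side is negative in each of the following ranges.

- If $\Delta^2\le p-1$, it is at most $-1+e^{-c'p}$.
- If $p-1\le\Delta^2\le p+\sqrt p\log p$, then (6.6) and the monotonicity of $\mathbb P(E)$ in $\Delta$ give $p\,\mathbb P(E)\ge p^{1-b^2/2-o(1)}\gg\sqrt p\log p$.
- If $p+\sqrt p\log p\le\Delta^2\le3p$, Chebyshev's inequality gives $\mathbb P(E^c)=o(1)$.

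Now suppose that $\Delta^2>3p$. Then
$$\mathbb P(E^c)\le e^{\tau_b/10}\,\mathbb Ee^{-\|y\|^2/10}\le e^{\tau_b/10-\Delta^2/12}\le e^{-c\Delta^2}.$$
The James–Stein risk is at most $p-(p-2)^2/(p+\Delta^2)$. Thresholding adds at most $\Delta^2e^{-c\Delta^2}$, so the risk is again below $p$. This proves that the harm is at most zero.

Finally, $\mathbb E\|\xi\|^2e^{\|\xi\|^2/4}=2p\,2^{p/2}$. For $\Delta\le\sqrt{\tau_b}$ this gives
$$\mathbb E\|\hat\theta-\theta\|^2\le\Delta^2+2p\,2^{p/2}\exp\{-(\sqrt{\tau_b}-\Delta)^2/4\}.$$
If $\Delta\le1$, the last term is at most $\exp\{-B_p^*+\epsilon\sqrt{p\log p}\}$. If $1<\Delta\le c\sqrt p$, it is at most $1\le\Delta^2$. If $\Delta>c\sqrt p$, the risk is at most $p\le C\Delta^2$. Average over $u$. ∎

For the examples we need the spectrum of $S$. Put $\bar w_j=(1+\lambda\rho_j)^{-1}$, and set $w_j=0$ for $j>p$.

**Lemma 6.2.** *In Examples 1 and 2 there is a set of designs, of probability at least $1-e^{-c\sqrt{n_0}}$, on which*
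$$\sum_j\phi(w_j)=\sum_j\phi(\bar w_j)+o(1/h).$$
*This holds for $\phi(w)=\log(1-w)$, and uniformly over functions $\phi$ with $\phi(0)=0$ and bounded Lipschitz constant.*

*Proof.* Let $\Sigma$ and $\hat\Sigma$ be the population and empirical covariance operators of the target design on $\mathcal H$. Their eigenvalues are $1/\rho_j$ and $\hat\mu_j$, and $1-w_j=\lambda/(\hat\mu_j+\lambda)$.

The operator $(\Sigma+\lambda)^{-1/2}\hat\Sigma(\Sigma+\lambda)^{-1/2}$ is an average of $n_0$ iid positive operators of norm at most $C/h$. Their mean has norm at most $1$ and trace $1/h$. By the operator Bernstein inequality (Minsker, 2017), the average deviates from its mean by more than $\epsilon\le1$ with probability at most $Ch^{-1}e^{-cn_0h\epsilon^2}$. Take $\epsilon=(n_0h^2)^{-1/4}$, which tends to zero in both examples. The min–max principle then gives $1-w_j=(1+O(\epsilon))(1-\bar w_j)$ for all $j$.

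For fixed $K$, the first $K/h$ terms of the two sums thus differ by $o(1/h)$. For the other terms, Ky Fan's maximum principle and the boundedness of the $\varphi_\nu$ give
$$\sum_{j>K/h}(w_j+\bar w_j)\le\frac C\lambda\sum_{\nu>K/h}\rho_\nu^{-1}.$$
In both examples this is an arbitrarily small multiple of $1/h$ when $K$ is large. These $w_j$ and $\bar w_j$ are at most $1/2$, which also covers $\phi(w)=\log(1-w)$. ∎

### Proofs of Corollaries 4.4 and 4.5

Let $\tilde f$ be KRR on the largest source, whose size is $n'\ge N/M$ and whose covariance operator is $\Sigma'$. For a penalty $\lambda'\ge1/n'$, Theorem 1 of Mourtada and Rosasco (2022) bounds its mean squared error under the source design by
$$4\lambda'\|f\|_{\mathcal H}^2+2\,{\rm tr}\{\Sigma'(\Sigma'+\lambda')^{-1}\}/n'.$$
With Assumption 2 and the optimal $\lambda'$, this gives $\mathbb E\|\tilde f-f\|_{\rm ep}^2=O(\varepsilon_N^2)$ uniformly on the unit ball.

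On the designs of Lemma 6.2 we have $D\sim1/h$, and Assumption 1 holds. Use $\hat f^{\rm int}$ on these designs and $\hat f_\lambda$ on the others. The latter contribute $O(e^{-c\sqrt{n_0}})$ to the mean squared error, which is negligible because $\sqrt{n_0}\gg h^{-1}+\log n_0$.

Suppose that $h\min\{B_1(\eta),B_2(\eta_\pm)\}\to b>0$ for both signs. Then Theorem 4.2 gives feasibility when $\limsup h\log\{1/(n_0\varepsilon_N^2)\}<b$. Theorem 4.1 gives infeasibility when the corresponding lower limit exceeds $b$.

Suppose instead that $\log(1/\eta_+)$ is at least
$$K_1(0)=\frac12\sum_j\{-w_j-\log(1-w_j)\}.$$
The numerator in $B_2(\eta_+)$ is concave in $s$, vanishes at zero, and has nonpositive derivative there. So $B_2(\eta_+)=0$. Theorem 4.1 then bounds the mean squared error below by $c\varepsilon_{n_0}^2$, which forces $N=O(n_0)$. Conversely, $\hat f_\lambda$ suffices when $N=O(n_0)$. It remains to compute the limits.

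*Example 1.* For ${\rm Re}\,z\ge0$,
$$\int_0^\infty\log\frac{z+v^a}{1+v^a}\,dv=a(z^{1/a}-1)\int_0^\infty\frac{dv}{1+v^a}.$$
This follows by differentiating in $z>0$, and then by analytic continuation and continuity. Lemma 6.2 and Riemann sums give
$$h\sum_j\log(1-sw_j)\to a\{(1-s)^{1/a}-1\},\qquad0\le s\le1. \tag{6.7}$$
In particular, $hK_1(0)\to(a-1)/2$, which proves Part 2.

For $w=(1+v^a)^{-1}$ and $t=\sin^2x$, we have
$$1-t(2w-w^2)=\frac{|z+v^a|^2}{(1+v^a)^2},\qquad z=e^{ix}\cos x .$$
The maximizing $t$ lies in $[0,3/4]$, where convergence is uniform. Hence $hB_1(\eta)\to b_1$.

Let $0<A<(a-1)/2$, and note that $h\log(1/\eta_\pm)\to A$. In the variable $v=1/(1-s)$, the objective defining $hB_2(\eta_\pm)$ is concave. By (6.7) it converges pointwise to
$$A-\frac a2-Av+\frac a2v^{1-1/a}.$$
This limit tends to $-\infty$ as $v\to\infty$, so the maxima converge. The maximizer is $v=\{(a-1)/(2A)\}^a$, and the maximum is $b_2(A)$.

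If $A=0$, use $B_1$ for the lower bound. For the upper bound, use the smaller budget $e^{-A'/h}$, with $A'>0$ so small that $b_2(A')>b_1$. Since $h\log n_0\to0$, Part 1 follows.

*Example 2.* For each $\epsilon>0$, we have $\bar w_j\to1$ uniformly over $j\le(1-\epsilon)/h$, and $\sum_{j>(1+\epsilon)/h}\bar w_j\to0$. Therefore
$$hB_1(\eta)\to\tfrac12\max_t\{t(2+\kappa)+\log(1-t)\}=\tfrac12\{1+\kappa-\log(2+\kappa)\}.$$
Moreover,
$$K_1(0)\sim\frac12\sum_j(\log n_0-j^\beta)_+\sim\frac{\beta\log n_0}{(2\beta+2)h},\qquad\frac{h\log(1/\eta_\pm)}{\log n_0}\to A .$$
This proves Part 2. If $A<\beta/(2\beta+2)$, the choice $s=1/2$ shows that $hB_2(\eta_\pm)\to\infty$, and Part 1 follows. ∎

### Proof of Remark 2

The proof of the first bound in Theorem 4.1 allows $w_j=1$. For the upper bound, put $v_j(t)=2t$ in the unpenalized directions and take $\tau=8D$.

Choose $\alpha\in(0,1)$ with $a\alpha^{1/a}>8\alpha$. By (6.7), the penalized directions satisfy
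$$\sum_j\log(1+\alpha w_j/r_j)\sim a\alpha^{1/a}D .$$
By Lemma 6.2 and monotone convergence of the limiting integrals, there are constants $t_0,c>0$ with $\sum_j\log\{1+\alpha w_jv_j(t_0)\}\ge(8\alpha+2c)D$. Then (6.4) gives
$$G(t)\le e^{-cD}(1+2\alpha t)^{-k/2}\quad\text{for }t\ge t_0 .$$

Thus $T=O(1)$ if $k=2$ and $\eta=\exp(-e^{cD})$, and also if $k\ge3$ and $\eta=0$. In the second case, the integrability and decay of $G$ justify the formula for $\mathcal LU$. The proof of Theorem 4.2 now applies with $B=B_1(\eta)\sim b_1D$, using this bound on $T$ in place of Lemma 6.1. ∎
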